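# The Information Limit of Exact Confidence Regions for Partially Observed Linear Systems with Unknown Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) gives ARX systems confidence regions whose coverage is exact for every symmetric noise. We determine how small an exact region can be. We consider single-input single-output, open-loop systems of known order with both process and measurement noise, so that the noise cannot be reconstructed from the data. First, we describe all exact regions: their acceptance probability is a constant plus a sum of functions that are odd across a gap in the residual sequence. Second, we derive an information matrix that bounds the asymptotic size of every exact region. Third, we construct a single randomised exact region, which does not use the noise distribution, and show that it attains the bound. The asymptotic results require a stable, identifiable system, a bounded mixing input, and i.i.d. noise with a positive density, finite Fisher information and finite fourth moments. The optimal ellipsoid is never larger than that of the best linear instrumental-variable method. For a white input it is strictly smaller unless the equation error is Gaussian. Regions that are merely conservative are not covered by the bound.

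## 1 Introduction

A confidence region for the parameters of a dynamical system should have the coverage it claims, and it should be small. SPS [2] meets the first requirement for any sample size and any symmetric noise. Carè, Weyer, Csáji and Campi [1] developed its theory for ARX systems. They proved exact coverage and strong consistency, and showed that the region is asymptotically contained in a slightly enlarged least-squares ellipsoid.

Least squares is the right benchmark for Gaussian noise, but exact methods are meant for noise whose distribution is unknown. This raises the question of what the right benchmark is in general. The question is hardest when the output is also corrupted by measurement noise. The method of [1] reconstructs the noise, changes its signs and simulates the system again. With two noise sources and one output, the first of these steps is impossible.

Finite-sample regions are available for general linear models whose noise can be recovered from the data [3, 4], for models with external instruments or a measured state [5, 6], and for Gaussian errors-in-variables models [8]. For linear regression, non-asymptotic size bounds of the optimal order are known [7]. Efficiency is also well understood when the innovations can be recovered. The Fisher information can then be attained without knowing the density [9], and invariance leads to efficient distribution-free tests [10]. For moving-average errors, the best accuracy of linear instrumental-variable (IV) methods was found in [12, 13]; see [23] for recent efficiency bounds under moment restrictions. To our knowledge, the optimal size under process and measurement noise of unknown non-Gaussian distribution has not been determined.

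This paper determines it for exact regions, for single-input single-output systems in open loop.

- **Structure.** Every exact region is built from one elementary symmetry: the residuals that follow a long enough gap can be reversed in sign. This holds even if exactness is required only for Gaussian noise with time-varying covariance (Theorem 2).
- **Lower bound.** Under the stability and regularity assumptions of Section 5.1, a matrix $\mathcal I$ limits the ability of any exact region to exclude nearby false parameters (Theorem 3). The bound holds at each individual system and noise density.
- **Attainment.** One region is exact for all symmetric noises (Theorem 1). Under the same assumptions and an identifiability condition, it asymptotically coincides with the ellipsoid defined by $\mathcal I$ (Theorem 4).
- **Value of the bound.** The information carried by the input is retained in full. For a white input, linear IV methods are optimal if and only if the equation error is Gaussian (Theorem 5).

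Several ingredients are borrowed. Skipping samples to obtain exact tests under moving-average errors appears in [16]. The ARX case of Theorem 2 is in essence the result of Lehmann and Stein [11]. Describing efficient information by a projection is standard [14], as is approaching it with a growing list of moment conditions [15]. Tracking a Gaussian probability by a betting strategy goes back to [17]; see [18, 19] for efficient betting intervals for a bounded mean. The main new step is the proof of the lower bound, which cuts the noise sequence into independent pieces at locations that no test can detect.

*Structure of the paper.* Section 2 gives the setting and Section 3 the construction. Section 4 contains the finite-sample results and Section 5 the asymptotic ones. An example follows in Section 6, and open problems in Section 7. The proofs are in the appendices.

## 2 Problem Setting

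### 2.1 Data generating system and problem formulation

The data are generated by

$$Y_t=\varphi_t^{T}\theta^*+N_t,\qquad N_t=\sum_{k=0}^{\ell}\eta^{(k)}_{t-k},\qquad t\ge 1, \tag{1}$$

where

$$\varphi_t=[-Y_{t-1},\dots,-Y_{t-n_a},U_{t-1},\dots,U_{t-n_b}]^T,\qquad \theta^*=[a_1^*,\dots,a_{n_a}^*,b_1^*,\dots,b_{n_b}^*]^T\in\mathbb R^d .$$

The noise vectors $\eta_t=(\eta_t^{(0)},\dots,\eta_t^{(\ell)})$, $t\geq 1-\ell$, are not observed. We call $N_t$ the equation error.

For $\ell=0$, (1) is the ARX system of [1]. For $n_a=n_b=\ell$, it describes a general observable state-space system of order $\ell$. Indeed, in observer canonical form such a system reads

$$x^{(k)}_{t+1}=-a_k^*x^{(1)}_t+x_t^{(k+1)}+b_k^*U_t+w_t^{(k)},\qquad Y_t=x_t^{(1)}+v_t,$$

with $k=1,\dots,\ell$ and $x^{(\ell+1)}_t=0$. Eliminating the state gives (1), with $\eta_t^{(0)}=v_t$ and $\eta_t^{(k)}=w_t^{(k)}+a_k^*v_t$. The vectors $\eta_t$ with $t\le0$ describe a random initial state.

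**Assumption 1.** The vector $\theta^*$ is deterministic. The integers $n_a,n_b,\ell$ and the initial outputs in $\varphi_1$ are deterministic and known.

**Assumption 2.** The input is independent of the noise. For any fixed signs $s_t$, the sequence $\{s_t\eta_t\}$ has the same distribution as $\{\eta_t\}$.

A possibly randomised region $\Theta_n$, computed from the data up to time $n$, is *exact* at level $p\in(0,1)$ if $\Pr\{\theta^*\in\Theta_n\}=p$ for every $\theta^*\in\mathbb R^d$, every deterministic input and every noise satisfying Assumption 2.

**Aim:** Find the smallest asymptotic size that an exact region can have, and construct an exact region of that size.

### 2.2 Gap-odd functions

The residuals $\hat N_t(\theta)=Y_t-\varphi_t^T\theta$ equal $N_t$ at $\theta=\theta^*$. For $\ell\ge1$, neighbouring equation errors share noise vectors, so their signs cannot be changed one at a time. The following symmetry remains.

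**Definition 1.** A bounded Borel function $\psi$ on $\mathbb R^L$ is *gap-odd at* $s\in\{1,\dots,L\}$ if it does not depend on $x_{s-\ell},\dots,x_{s-1}$ and it changes sign when $(x_s,\dots,x_L)$ is replaced by its negative. Indices below 1 are ignored. A finite signed measure is *gap-symmetric* if it integrates every gap-odd function to zero.

Reversing $\eta_t$ for all $t\ge s-\ell$ reverses $N_t$ for $t\ge s$ and leaves $N_t$ unchanged for $t<s-\ell$. Hence, under Assumption 2, the distribution of $(N_1,\dots,N_L)$ is gap-symmetric.

## 3 Construction of an Exact Confidence Region

### 3.1 Main idea

A short initial part of the data is used to learn which combinations of gap-odd functions are most sensitive to $\theta$. These combinations are then evaluated on the remaining blocks of data. Their sum $W$ is approximately standard Gaussian at $\theta^*$, which suggests accepting $\theta$ when $\|W\|^2\le\mu$, where $\mu$ is the $p$-quantile of $\chi^2_d$.

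That rule is not exact. We therefore replace it by a martingale with values in $[0,1]$ that starts at $p$ and tracks

$$G(w,Q)=\Pr\{\|w+(I-Q)^{1/2}Z\|^2\le\mu\},\qquad Z\sim\mathcal N(0,I),\quad Q\prec I .$$

The final value of the martingale is used as the probability of accepting $\theta$.

### 3.2 The algorithm

Fix an enumeration $\gamma^1,\gamma^2,\dots$ of the functions

$$\sin\Big(\sum_{t=s}^{L}\lambda_tx_t\Big)\cos\Big(\sum_{t=1}^{s-\ell-1}\lambda_tx_t+\sum_{t=-L}^{L}\kappa_tu_t+c\Big), \tag{2}$$

where $1\le s\le L$, the $\lambda_t$ and $\kappa_t$ are rational, and $c\in\{0,\pi/2\}$. The *size* of (2) is $L+\sum_t|\lambda_t|$.

Let $r=3+\lfloor\log n\rfloor$ and $\varepsilon=1/r$. Let $K\le r$ be the largest integer such that $\gamma^1,\dots,\gamma^K$ have size at most $r$. Denote by $\gamma_t(\theta)\in\mathbb R^K$ the values of these functions at $x_j=\hat N_{t+j}(\theta)$ and $u_j=U_{t+j}$.

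Put $t_i=i(r^2+r+\ell)$ and $\bar t_i=t_i+\ell+1$. Block $i\ge1$ is the interval $(t_i,t_{i+1}]$, and we use the blocks with $t_{i+1}\le n$. Define

$$\Gamma_i(\theta)=\frac1r\sum_{t=t_i+\ell}^{t_i+\ell+r^2-1}\gamma_t(\theta),\qquad \zeta_i=[U_{\bar t_i-1},\dots,U_{\bar t_i-r},Y_{t_i},\dots,Y_{t_i-r+1}]^T .$$

The first $\lfloor\sqrt n\rfloor$ blocks are the *pilot* blocks, and $\langle\cdot\rangle_0$ denotes an average over them. The other $M$ blocks are the *main* blocks. If there is no main block, we set $P(\theta)=p$ below. Finally, let $\operatorname{clip}(x)=x/\max(1,\|x\|)$.

> **Pseudocode: Initialization**
>
> 1. Draw $\xi$ uniformly from $(0,1)$, independently of the data.
> 2. Compute $\hat H=\langle\zeta_i\varphi_{\bar t_i}^T\rangle_0$ and $\tilde\theta=\hat H^{\dagger}\langle\zeta_iY_{\bar t_i}\rangle_0$, where $\dagger$ denotes the pseudoinverse.
> 3. Compute $\hat\Omega=\langle\Gamma_i(\tilde\theta)\Gamma_i(\tilde\theta)^T\rangle_0$ and $\hat D=-r^{-1}\langle\partial\Gamma_i(\tilde\theta)/\partial\theta^T\rangle_0$.
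> 4. Set $\hat C=(\hat\Omega+\varepsilon I)^{-1}\hat D$ and $\hat{\mathcal I}=\hat D^T\hat C$.

> **Pseudocode: Indicator$(\theta)$**
>
> 1. Call $\theta$ *near* if $\hat{\mathcal I}\succ0$ and $\|\theta-\tilde\theta\|\le n^{-1/8}$. In that case, for each main block $i$, set
> $$X_i=\sqrt{\tfrac{1-2\varepsilon}{M}}\;\hat{\mathcal I}^{-1/2}\hat C^T\Gamma_i(\theta),\qquad \beta=r\sqrt{K/M}\,\|\hat{\mathcal I}^{-1/2}\hat C^T\|.$$
> Otherwise call $\theta$ *far* and set
> $$X_i=\frac1{2\sqrt M}\operatorname{clip}\Big(\frac{\hat H^T\zeta_i\hat N_{\bar t_i}(\theta)}{n^{1/4}(1+\|\theta\|)}\Big),\qquad\beta=\frac1{2\sqrt M}.$$
> 2. Start from $P=p$, $W=0$, $Q=0$. For each main block $i$, in order:
>    - if $Q\prec I$ and $\beta\|\nabla_wG(W,Q)\|\le\min(P,1-P)$, add $(1-\varepsilon)\nabla_wG(W,Q)^TX_i$ to $P$;
>    - then add $X_i$ to $W$ and $X_iX_i^T$ to $Q$.
> 3. Denote the final values by $P(\theta)$, $W(\theta)$, $Q(\theta)$. Return 1 if $\xi\le P(\theta)$, and 0 otherwise.

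The confidence region is $\widehat\Theta_n=\{\theta\in\mathbb R^d:\xi\le P(\theta)\}$. The associated estimate $\hat\theta_n$ is a minimiser of $\|W(\theta)\|$ over the near points, or zero if there are none.

## 4 Exact Confidence

**Theorem 1 (Exact confidence).** *Under Assumptions 1 and 2, $\Pr\{\theta^*\in\widehat\Theta_n\}=p$ for every $n$.*

The next theorem shows that gap-odd functions are the only source of exactness. Given $\theta$, the input and the initial conditions, the outputs are in one-to-one correspondence with the residuals at $\theta$. The conditional probability that a region contains $\theta$, given the data, can therefore be written as $a(\hat N_1(\theta),\dots,\hat N_n(\theta))$ for some function $a:\mathbb R^n\to[0,1]$.

**Theorem 2 (Structure of exact regions).** *Let Assumption 1 hold, and fix $\theta$ and the input. Suppose that, when $\theta^*=\theta$, a region has coverage exactly $p$ whenever the $\eta_t$ are independent centred Gaussian vectors, whatever their covariance matrices. Then*

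$$a=p+\psi_1+\dots+\psi_n\quad\text{almost everywhere},$$

*where $\psi_s$ is gap-odd at $s$. Consequently, the coverage is exactly $p$ whenever $(N_1,\dots,N_n)$ has a gap-symmetric density.*

## 5 Asymptotic Results

### 5.1 Assumptions

**Assumption 3 (stability and input).** The roots of $z^{n_a}+a_1^*z^{n_a-1}+\dots+a^*_{n_a}$ lie in the open unit disc. The input is a bounded stationary process with summable strong mixing coefficients.

**Assumption 4 (regular noise).** The $\eta_t$ are i.i.d. with a symmetric, everywhere positive density $f$, and $\mathbb E\|\eta_t\|^4<\infty$. The function $\sqrt f$ has a square-integrable weak derivative in the coordinate $\eta^{(0)}$.

We extend $U$ and $\eta$ to all integer times. In expectations that define population quantities, $Y_t$ and $\varphi_t$ denote the stationary solution of (1). It differs from the observed one by an exponentially decaying transient.

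**Assumption 5 (identifiability).** If $\mathbb E[U_s\varphi_t^Th]=0$ for all $s<t$ and $\mathbb E[Y_s\varphi_t^Th]=0$ for all $s<t-\ell$, then $h=0$.

Assumption 5 is used only for attainment. It holds when the system polynomials are coprime and the input is persistently exciting, as in [1]. It can also hold without any input.

### 5.2 The information matrix

Let $\rho_t=-(\partial_0f/f)(\eta_t)$, where $\partial_0$ is the derivative in $\eta^{(0)}$, and put

$$S_L=\sum_{t=1}^L\varphi_t\rho_t .$$

This would be the score for $\theta$ if $f$ were known and the components $\eta^{(1)}_t,\dots,\eta^{(\ell)}_t$ were observed.

Let $\mathcal H_L$ be the closed linear span in $L^2$ of the products $\psi(N_1,\dots,N_L)\,\chi(U)$, where $\psi$ is gap-odd and $\chi$ is a bounded function of the whole input sequence. Let $\mathcal I_L$ be the covariance matrix of the componentwise orthogonal projection of $S_L$ on $\mathcal H_L$.

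Write $\tau$ for the time shift, and $\mathcal H$ for the union of all shifts of all the spaces $\mathcal H_L$. For $g\in\mathcal H$, define the sensitivity and the long-run variance by

$$m(g)=\sum_{t\in\mathbb Z}\mathbb E[g\varphi_t\rho_t],\qquad\omega(g)=\sum_{k\in\mathbb Z}\mathbb E[g\,\tau^kg].$$

Both sums have finitely many nonzero terms. If $g$ is smooth with bounded derivatives, integration by parts gives

$$m(g)=\sum_t\mathbb E\Big[\frac{\partial g}{\partial N_t}\varphi_t\Big]. \tag{3}$$

**Proposition 1.** *Under Assumptions 1–4, the limit $\mathcal I=\lim_{L\to\infty}\mathcal I_L/L$ exists, and*

$$h^T\mathcal Ih=\sup_{g\in\mathcal H}\{2h^Tm(g)-\omega(g)\}. \tag{4}$$

*The supremum can be restricted to finite linear combinations of the functions (2), evaluated at $x=N$ and $u=U$. If Assumption 5 also holds, then $\mathcal I\succ0$.*

By (3) and (4), $\mathcal I$ depends only on $\theta^*$, $\ell$ and the distributions of the processes $U$ and $N$.

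### 5.3 A lower bound for all exact regions

Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Lower bound).** *Let $\{\Theta_n\}$ be any sequence of exact regions at level $p$; exactness for the Gaussian noises of Theorem 2 is enough. Under Assumptions 1–4, for every $h\in\mathbb R^d$,*

$$\liminf_{n\to\infty}\Pr\{\theta^*+h/\sqrt n\in\Theta_n\}\ \ge\ \Phi\Big(\Phi^{-1}(p)-\sqrt{h^T\mathcal Ih}\Big). \tag{5}$$

Integrating over $h$, as in [20], gives a bound on the expected volume when $\mathcal I\succ0$:

$$\liminf_{n\to\infty}n^{d/2}\,\mathbb E\operatorname{vol}(\Theta_n)\ge(\det\mathcal I)^{-1/2}\int_{\mathbb R^d}\Phi\big(\Phi^{-1}(p)-\|x\|\big)\,dx .$$

The following consequence concerns shape results of the type proved in [1].

**Corollary 1.** *In the setting of Theorem 3, suppose that $\sqrt n(\bar\theta_n-\theta^*)$ converges in distribution to $\mathcal N(0,V)$ for some estimate $\bar\theta_n$ and some $V\succ0$. Suppose also that, for some constant $c$,*

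$$\Pr\big\{\Theta_n\subseteq\{\theta:n(\theta-\bar\theta_n)^TV^{-1}(\theta-\bar\theta_n)\le c\}\big\}\to1 .$$

*Then $V^{-1}\preceq\mathcal I$.*

The estimate is not required to be regular. Exactness rules out such an improvement even at a single pair $(\theta^*,f)$.

### 5.4 Asymptotic shape

Let $\mathcal E_n(c)=\{\theta:n(\theta-\hat\theta_n)^T\mathcal I(\theta-\hat\theta_n)\le c\}$.

**Theorem 4 (Attainment).** *Under Assumptions 1–5, $\sqrt n(\hat\theta_n-\theta^*)$ converges in distribution to $\mathcal N(0,\mathcal I^{-1})$. Moreover, for every $\delta\in(0,\mu)$,*

$$\Pr\{\mathcal E_n(\mu-\delta)\subseteq\widehat\Theta_n\subseteq\mathcal E_n(\mu+\delta)\}\to1 .$$

Thus $\widehat\Theta_n$ attains the bound of Corollary 1 for all admissible systems and densities at once. The inclusions hold in the whole of $\mathbb R^d$: the candidate models need not be stable or lie in a compact set.

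### 5.5 Comparison with linear methods

Define $h^TJh$ by restricting the supremum in (4) to $g=zN_0$, where $z$ is a finite linear combination of inputs and of the $N_s$ with $s<-\ell$. For such $g$ we have $m(g)=\mathbb E[z\varphi_0]$. Hence $J^{-1}$ is the optimal asymptotic covariance of linear IV methods [12, 13]. For $\ell=0$, it is the least-squares covariance used in [1].

Write $\varphi_t=\bar\varphi_t+\sum_{k\ge1}c_kN_{t-k}$, where $\bar\varphi_t$ is the part generated by the input. Let $F_L$ be the $L\times L$ Fisher information matrix for a translation of $(N_1,\dots,N_L)$, and let $\sigma^2=\mathbb EN_t^2$.

**Theorem 5.** *Let Assumptions 1–4 hold.*

*(a) We have*

$$\mathcal I=\lim_{L\to\infty}\frac1L\sum_{s,t=1}^L(F_L)_{st}\,\mathbb E[\bar\varphi_s\bar\varphi_t^T]+\mathcal I_N,$$

*where $\mathcal I_N\succeq0$ does not depend on the input.*

*(b) We have $\mathcal I\succeq J$, with equality if $\{N_t\}$ is Gaussian. If $n_b\ge1$ and the input is i.i.d. with zero mean and positive variance, then equality holds only if $\{N_t\}$ is Gaussian.*

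*(c) If the $N_t$ are independent, then*

$$\mathcal I=F_1\Big(\mathbb E[\bar\varphi_0\bar\varphi_0^T]+\sigma^2\sum_{k>\ell}c_kc_k^T\Big)=\sigma^2F_1J .$$

The first term in (a) is the Fisher information that the input-driven part of the regressors provides when the noise distribution is known. None of it is lost by insisting on exactness.

## 6 Example

Consider $Y_t=-a^*Y_{t-1}+b^*U_{t-1}+N_t$ with $|a^*|<1$, and a bounded i.i.d. input with zero mean and variance $u^2$. Suppose that the components of $\eta_t$ happen to be independent, so that the $N_t$ are independent. Theorem 5(c) gives

$$\mathcal I=F_1\operatorname{diag}\Big(\frac{(b^*)^2u^2+\sigma^2(a^*)^{2\ell}}{1-(a^*)^2},\ u^2\Big).$$

For $\ell=0$ and Laplace noise, which is the noise simulated in [1], we have $\sigma^2F_1=2$. The optimal exact region then has half the area of the least-squares ellipse.

For $\ell=1$, the region must remain exact in the presence of measurement noise. This multiplies the noise-driven information on $a^*$ by $(a^*)^2$, which equals $0.49$ for $a^*=-0.7$. By Corollary 1, no exact method avoids this loss. The gain $\sigma^2F_1$ over linear methods remains, and it can be arbitrarily large.

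## 7 Concluding Remarks and Open Problems

For the systems considered here, the matrix $\mathcal I$ gives both a lower bound for all exact regions and the limiting shape of a particular one.

Several questions remain. Theorem 3 uses the equality in the definition of exactness, and we have not shown that the bound extends to regions with coverage at least $p$. Feedback and multiple outputs are not treated. Finally, the algorithm is designed to prove attainability. Its tuning sequences vary logarithmically, the convergence in Theorem 4 may be slow, and we make no claim about the size of the region for small $n$.

## Appendix A: Proofs

Throughout, $\mathcal F_t$ is the $\sigma$-algebra generated by the whole input and by $\eta_s$, $s\le t$.

### A.1 Proof of Theorem 1: exact confidence

Take $\theta=\theta^*$ and a main block $i$. The pilot quantities, $\beta$, $\zeta_i$, and the values of $P,W,Q$ before block $i$ are $\mathcal F_{t_i}$-measurable.

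If $\theta^*$ is near, $X_i$ is a linear combination, with $\mathcal F_{t_i}$-measurable coefficients, of gap-odd functions of equation errors at times after $t_i+\ell$. If $\theta^*$ is far, $X_i$ is an odd function of $N_{\bar t_i}$ with $\mathcal F_{t_i}$-measurable parameters. In both cases, each term changes sign when all the $\eta_t$ from some time after $t_i$ onwards are reversed. By Assumption 2, the increment of $P$ has conditional mean zero given $\mathcal F_{t_i}$.

Since $\|X_i\|\le\beta$, the condition in step 2 keeps $P$ in $[0,1]$. Hence $\Pr\{\xi\le P(\theta^*)\}=\mathbb EP(\theta^*)=p$. $\square$

### A.2 Proof of Theorem 2: structure of exact regions

Let $\psi=a-p$, and let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$ on $\mathbb R^n$. Call a symmetric matrix *banded* if its $(s,t)$ entry vanishes for $|s-t|>\ell$.

Every banded $\Sigma$ close enough to $I$ is the covariance of $(N_1,\dots,N_n)$ for some independent Gaussian $\eta_t$. To see this, start from $\operatorname{Cov}\eta_t=I/(\ell+1)$, which gives $\Sigma=I$. Any two indices at distance at most $\ell$ share a noise vector, so each entry in the band can be adjusted separately. Thus $\int\psi\phi_\Sigma=0$ for all such $\Sigma$.

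The derivative of $\phi_\Sigma$ with respect to $\Sigma_{st}$ is a positive multiple of $\partial_s\partial_t\phi_\Sigma$. Differentiate repeatedly at $\Sigma=I$. We find that $\psi$ is orthogonal in $L^2(\phi_I)$ to the Hermite polynomial $\mathrm{He}_\alpha$ whenever the indices, listed with multiplicities $\alpha_1,\dots,\alpha_n$, can be arranged in pairs at distance at most $\ell$.

Let $\Pi_s$ be the operator that integrates $x_{s-\ell},\dots,x_{s-1}$ against the standard Gaussian distribution and then takes the odd part in $(x_s,\dots,x_n)$. It maps bounded functions to functions that are gap-odd at $s$. It fixes $\mathrm{He}_\alpha$ if $\alpha_{s-\ell}=\dots=\alpha_{s-1}=0$ and $\sum_{t\ge s}\alpha_t$ is odd. Otherwise it annihilates $\mathrm{He}_\alpha$.

Suppose that every $\Pi_s$ annihilates $\mathrm{He}_\alpha$, and list the indices as $i_1\ge i_2\ge\cdots$. Their number is even, by the case $s=1$. Moreover $i_{2j-1}-i_{2j}\le\ell$ for all $j$, since otherwise $\Pi_{i_{2j-1}}$ would fix $\mathrm{He}_\alpha$. So the indices can be paired, and $\psi$ is orthogonal to $\mathrm{He}_\alpha$.

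It follows that $\prod_s(1-\Pi_s)\psi=0$ in $L^2(\phi_I)$. Telescoping gives

$$\psi=\sum_{s=1}^n\Pi_s\prod_{j<s}(1-\Pi_j)\psi\quad\text{almost everywhere},$$

and the $s$th term is gap-odd at $s$. $\square$

### A.3 Proof of Proposition 1, and two lemmas

**Lemma 1.** *(i) A finite signed measure is gap-symmetric if it annihilates the functions (2) with $\kappa=0$. (ii) A product of gap-symmetric signed measures on consecutive intervals of time is gap-symmetric.*

*Proof.* Gap symmetry means that, for each $s$, the marginal obtained by integrating out the gap is invariant under reversal of $(x_s,\dots,x_L)$. Part (i) is then the uniqueness theorem for Fourier transforms, applied to the antisymmetric part of this marginal.

For (ii), the reversal acts on a tail of the interval containing $s$ and on the whole of each later interval. Each factor of the marginal is invariant, the later ones by the case $s=1$. $\square$

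*Proof of Proposition 1.* Let $g\in\mathcal H_L$. It is a function of $U$ and $\eta_{1-\ell},\dots,\eta_L$, and $\mathbb E[g\mid U]=0$. Hence $g$ and $\tau^kg$ are orthogonal for $|k|\ge L+\ell$.

Next, $\rho_t$ has conditional mean zero given all the random variables $U_s$ and $\eta_s^{(k)}$ other than $\eta_t^{(0)}$. For $t\notin[1,L]$, neither $g$ nor $\varphi_t$ depends on $\eta^{(0)}_t$. Therefore $m(g)=\mathbb E[gS_L]$.

Split a long sum of shifts of $g$ into $L+\ell$ sums of orthogonal terms. The triangle inequality gives

$$\omega(g)\le(L+\ell)\,\mathbb Eg^2. \tag{6}$$

For $L'\geq L$, the sum $\bar g_{L'}=\sum_{t=0}^{L'-L}\tau^tg$ belongs to $\mathcal H_{L'}$. By the variational description of a projection,

$$h^T\mathcal I_{L'}h\ge2\,\mathbb E[\bar g_{L'}h^TS_{L'}]-\mathbb E\bar g_{L'}^2=L'\big(2h^Tm(g)-\omega(g)+o(1)\big).$$

Conversely, let $Z_L$ be the projection of $h^TS_L$ on $\mathcal H_L$ and take $g=Z_L/(L+\ell)$. By (6),

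$$2h^Tm(g)-\omega(g)\ge h^T\mathcal I_Lh/(L+\ell). \tag{7}$$

These two inequalities show that $h^T\mathcal I_Lh/L$ converges to the supremum in (4). The limit is finite because $\mathbb E\|S_L\|^2=O(L)$. Polarisation gives the convergence of the matrices.

By the Fourier argument of Lemma 1(i), with the inputs included, the functions (2) that involve only $x_1,\dots,x_L$ span a dense subspace of $\mathcal H_L$. Both $m$ and $\omega$ are continuous on $\mathcal H_L$, so the supremum can be restricted as claimed.

Finally, let $h\ne0$. Under Assumption 5, $\mathbb E[z\varphi_0^Th]\neq0$ for some $z$ that is an input or an $N_s$ with $s<-\ell$. Clipping each factor shows that $g=zN_0\in\mathcal H$, and (3) gives $h^Tm(g)\ne0$. A small multiple of $g$, of the appropriate sign, makes the right side of (4) positive. $\square$

Fix $h$ and put $\varsigma^2=h^T\mathcal Ih$ and $v=\mathbb E\rho_0^2\;\mathbb E(h^T\varphi_0)^2$.

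**Lemma 2.** *The conditional characteristic function of $L^{-1/2}(h^TS_L,Z_L)$ given $U$ converges in probability to that of a centred Gaussian pair $(X,Z)$ with $\operatorname{Var}X=v$ and $\operatorname{Var}Z=\operatorname{Cov}(X,Z)=\varsigma^2$.*

*Proof.* Choose $g\in\mathcal H_{L_0}$ that attains (4) up to $\delta$. Since $\bar g_L\in\mathcal H_L$,

$$L^{-1}\mathbb E(Z_L-\bar g_L)^2\to\varsigma^2-2h^Tm(g)+\omega(g)\le\delta .$$

We have $g=\sum_{t=1-\ell}^{L_0}(\mathbb E[g\mid\mathcal F_t]-\mathbb E[g\mid\mathcal F_{t-1}])$. Hence $\bar g_L$ is a sum of stationary ergodic martingale differences, up to a term bounded in $L^2$. The sum $h^TS_L$ is also of this form.

By the ergodic theorem, the averaged conditional covariances and the Lindeberg sums converge almost surely. Theorem B2 therefore applies to $L^{-1/2}(h^TS_L,\bar g_L)$ conditionally on almost every input. As $\delta\to0$, the limiting covariance tends to the stated one, because $\mathbb E[Z_Lh^TS_L]=\mathbb EZ_L^2=L(\varsigma^2+o(1))$. $\square$

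### A.4 Proof of Theorem 3: lower bound

#### Outline of the proof

We split the score into its projection on $\mathcal H_L$ and a remainder. On independent pieces of data, tilting by the remainder preserves gap symmetry, so it cannot change the coverage of an exact region. Only the projection is left to separate the false parameter from the true one. The actual data do not consist of independent pieces. However, the effect of a few cuts at random locations vanishes in total variation.

#### Proof

The bound is even in $h$, so we consider $\theta_n=\theta^*-h/\sqrt n$. Let $a_n(x,U)$ be the acceptance function of $\Theta_n$ at $\theta_n$.

*Step 1: a likelihood ratio.* We have $\hat N_t(\theta_n)=N_t+h^T\varphi_t/\sqrt n$. These residuals are the equation errors of the noise obtained by adding $h^T\varphi_t/\sqrt n$ to $\eta_t^{(0)}$ for $1\le t\le n$. This transformation is triangular with unit Jacobian. Therefore

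$$\Pr\{\theta_n\in\Theta_n\}=\mathbb E[a_n(N,U)\Lambda_n],\qquad\Lambda_n=\prod_{t=1}^n\frac{f(\eta_t-n^{-1/2}h^T\varphi_t^{(n)}e_0)}{f(\eta_t)} .$$

Here $e_0$ is the unit vector of the coordinate $\eta^{(0)}$, and $\varphi_t^{(n)}$ are the regressors that the parameter $\theta_n$ generates from $\eta$ and $U$. By stability, $n^{-1}\sum_t\mathbb E\|\varphi^{(n)}_t-\varphi_t\|^2\to0$. Theorem B1 gives

$$\log\Lambda_n=n^{-1/2}h^TS_n-v/2+o_p(1). \tag{8}$$

*Step 2: undetectable cuts.* Fix an integer $k$. Let $T_0=0$ and $T_k=n$. For $0<j<k$, draw $T_j$ independently and uniformly from the $\lfloor\sqrt n\rfloor$ integers that follow $\lfloor jn/k\rfloor$. Put $B_j=(T_{j-1},T_j]$.

Take independent copies $\eta^{[1]},\dots,\eta^{[k]}$ of the noise sequence, independent of $U$ and $T$. Define a spliced sequence $\eta^c$ as follows: component $i$ of $\eta^c_t$ is taken from $\eta^{[j]}_t$ when $t+i\in B_j$. For this purpose, $B_1$ and $B_k$ are extended to half-lines. On $B_j$, the equation errors of $\eta^c$ coincide with those of $\eta^{[j]}$.

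Given $T$, the vectors $\eta_t^c$ are independent. They have density $f$, except at the times $T_j-i$ with $0<j<k$ and $0\le i<\ell$. There the density is $f_i$, the product of the marginals of $f$ on the components $0,\dots,i$ and $i+1,\dots,\ell$. Since $f>0$, we can define

$$\Delta_t=\prod_{i=0}^{\ell-1}\frac{f_i(\eta_{t-i})}{f(\eta_{t-i})} .$$

This is a stationary ergodic sequence with mean one.

For large $n$, the density of $\eta^c$ with respect to the distribution of $\eta$ is a product of $k-1$ independent factors. Each factor is an average of $\lfloor\sqrt n\rfloor$ consecutive values of $\Delta_t$, and so tends to 1 in $L^1$. The product also tends to 1 in $L^1$. Thus the distributions of $(\eta^c,U)$ and $(\eta,U)$ merge in total variation. In particular, (8) holds for $\eta^c$.

*Step 3: an exact identity.* Let $X_{n,j}$ and $Z_{n,j}$ be the score $h^TS$ and its projection on the window $B_j$, computed from $(\eta^{[j]},U)$ and divided by $\sqrt n$. Put $R_{n,j}=X_{n,j}-Z_{n,j}$.

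The variable $R_{n,j}$ is orthogonal to every gap-odd function on $B_j$ multiplied by any bounded function of $U$. Lemma 1(i) requires only countably many such functions. Hence, for almost every $U$, the signed measure

$$A\mapsto\mathbb E\big[(1+R_{n,j})\mathbf 1\{(N_t)_{t\in B_j}\in A\}\mid U,T\big]$$

is gap-symmetric. It is also absolutely continuous. The blocks are independent given $(U,T)$. Theorem 2 and Lemma 1(ii) now give

$$\mathbb E\Big[\big(a_n(N^c,U)-p\big)\prod_{j=1}^k(1+R_{n,j})\Big]=0, \tag{9}$$

where $N^c$ denotes the equation errors of $\eta^c$.

The product in (9) is bounded in $L^2$, uniformly in $n$. Indeed, given $(U,T)$, the $R_{n,j}$ are independent and centred. Their conditional variances are at most those of the $X_{n,j}$, which are bounded because the input is bounded.

*Step 4: passage to the limit.* We claim that

$$n^{-1/2}h^TS_n(\eta^c)-\sum_jX_{n,j}\to0\quad\text{in probability}.$$

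On $B_j$, the regressors generated by $\eta^c$ and by $\eta^{[j]}$ differ in $L^2$ by an amount that decays exponentially in $t-T_{j-1}$. The values of $\rho_t$ agree, except at $\ell$ times before each cut. The unnormalised difference is therefore $O_p(1)$, which proves the claim.

Pass to a subsequence along which the lower limit in (5) is attained and $(a_n(N^c,U),(X_{n,j},Z_{n,j})_{j\le k})$ converges in distribution. Denote the limit by $(a,(X_j,Z_j)_{j\le k})$, so that $0\le a\le1$, and put $R_j=X_j-Z_j$.

By Lemma 2 and conditional independence, all the $Z_j$ and $R_j$ are independent centred Gaussian variables. Their variances are $\varsigma^2/k$ and $q/k$ respectively, where $q=v-\varsigma^2$. Put $Z=\sum_jZ_j$ and $R=\sum_jR_j$. Equation (8) and Fatou's lemma give

$$\liminf_n\Pr\{\theta_n\in\Theta_n\}\ge\mathbb E\big[a\,e^{Z-\varsigma^2/2}e^{R-q/2}\big]. \tag{10}$$

Uniform integrability in (9) gives $\mathbb E[(a-p)\prod_j(1+R_j)]=0$. A direct computation shows that

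$$\mathbb E\Big(\prod_j(1+R_j)-e^{R-q/2}\Big)^2=e^q-(1+q/k)^k=:\delta_k^2,$$

and $\delta_k\to0$ as $k\to\infty$.

Under the probability measure with density $e^{R-q/2}$, the variable $a$ therefore has mean at least $p-\delta_k$, while $Z$ is still $\mathcal N(0,\varsigma^2)$. By the Neyman–Pearson lemma, the right side of (10) is at least $\Phi(\Phi^{-1}(p-\delta_k)-\varsigma)$. Letting $k\to\infty$ proves (5). $\square$

*Proof of Corollary 1.* The inclusion implies

$$\limsup_n\Pr\{\theta^*+h/\sqrt n\in\Theta_n\}\le\Phi\big(\sqrt c-\|V^{-1/2}h\|\big).$$

Comparing with (5), we obtain $\|V^{-1/2}h\|\le\sqrt{h^T\mathcal Ih}+\sqrt c-\Phi^{-1}(p)$ for all $h$. Replace $h$ by $th$, divide by $t$, and let $t\to\infty$. $\square$

### A.5 Proof of Theorem 4: attainment

We write $\tilde O$ and $\tilde O_p$ for $O$ and $O_p$ up to a power of $\log n$. Note that $K\to\infty$ and $Mr^2/n\to1$.

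**Lemma 3.** *Let $\vartheta_i$ be the shift to time $t_i$ of a product of*

- *a function of the $(U_t,\eta_t)$ with $|t|\le3r^2$, bounded by $\tilde O(1)$, and*
- *at most two factors $Y_t$ or $N_t$ with $|t|\le3r^2$.*

*Then the average of $\vartheta_i$ over the pilot blocks, or over the main blocks, equals $\mathbb E\vartheta_1+\tilde O_p(n^{-1/4})$.*

*Proof.* Truncate the impulse responses at lag $r^2$. The resulting error in $L^1$ is smaller than any power of $n$. After truncation, $\mathbb E\vartheta_i^2=\tilde O(1)$, and terms that are more than a fixed number of blocks apart are independent given $U$.

For such terms, the covariance equals that of the variables $\mathbb E[\vartheta_i\mid U]$. These are bounded by $\tilde O(1)$ and depend on separated windows of the input. By Theorem B3, the covariances sum to $\tilde O(1)$. Each average has at least $\lfloor\sqrt n\rfloor$ terms, so Chebyshev's inequality concludes the proof. $\square$

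The same variance bound applies to matrices of dimension $\tilde O(1)$. Initial transients are negligible, since $t_1\ge r^2$.

*Step 1: the population quantities.* Let $D$ be the matrix with rows $m(\gamma^j)^T$, $j\le K$. Define

$$\Omega=\mathbb E[\Gamma_1(\theta^*)\Gamma_1(\theta^*)^T],\qquad C=(\Omega+\varepsilon I)^{-1}D,\qquad A_n=D^TC,\qquad V_n=C^T\Omega C .$$

We show that $A_n\to\mathcal I$ and $V_n\to\mathcal I$. First,

$$h^TA_nh=\sup_c\{2c^TDh-c^T\Omega c-\varepsilon\|c\|^2\}.$$

For a fixed finite combination $g=\sum_jc_j\gamma^j$, the expression in braces tends to $2h^Tm(g)-\omega(g)$. By Proposition 1, $\liminf h^TA_nh\ge h^T\mathcal Ih$.

On the other hand, $c^T\Gamma_1(\theta^*)$ lies in a shift of $\mathcal H_{r^2+r}$ and has sensitivity $rD^Tc$. Hence, for all $c$,

$$2c^TDh-c^T\Omega c\le h^T\mathcal I_{r^2+r}h/r^2=h^T\mathcal Ih+o(1). \tag{11}$$

This proves $A_n\to\mathcal I$. Taking $c=Ch$ in (11) gives $2h^TA_nh-h^TV_nh\le h^T\mathcal Ih+o(1)$. Since $V_n\preceq A_n$, it follows that $V_n\to\mathcal I$.

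*Step 2: the pilot.* Let $H=\mathbb E[\zeta_1\varphi_{\bar t_1}^T]$. By Assumption 5, some finite set of instruments gives full column rank. So the smallest singular value of $H$ is bounded away from zero for large $n$. Also $\mathbb E[\zeta_1N_{\bar t_1}]=0$. Lemma 3 shows that $\hat H-H$ and $\tilde\theta-\theta^*$ are $\tilde O_p(n^{-1/4})$.

Uniformly in $\theta$, the $j$th derivative of $\Gamma_i(\theta)$, for $j=1,2$, is bounded by $\tilde O(1)\sum_{t_i<t\le t_{i+1}}\|\varphi_t\|^j$. By (3), $\mathbb E[\partial\Gamma_i(\theta^*)/\partial\theta^T]=-rD$. Hence, for averages over either group of blocks and uniformly in $\theta$,

$$\|\langle\Gamma_i(\theta)\Gamma_i(\theta)^T\rangle-\Omega\|+\|r^{-1}\langle\partial\Gamma_i(\theta)/\partial\theta^T\rangle+D\|\le\tilde O_p(1)\big(n^{-1/4}+\|\theta-\theta^*\|\big). \tag{12}$$

Since $1/\varepsilon=r$, both $\hat C-C$ and $\hat{\mathcal I}-A_n$ are $\tilde O_p(n^{-1/4})$. With probability tending to one, $\hat{\mathcal I}\succ0$, the point $\theta^*$ is near, and $\beta=\tilde O(n^{-1/2})$ for all $\theta$.

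*Step 3: near points.* By (12), uniformly over the near points,

$$Q(\theta)=(1-2\varepsilon)A_n^{-1/2}V_nA_n^{-1/2}+\tilde O_p(n^{-1/8}).$$

Thus $Q(\theta)\to I$ uniformly in probability. Since $V_n\preceq A_n$, we also have $Q(\theta)\preceq(1-\varepsilon)I$ for all near $\theta$, with probability tending to one. Integrating the derivative in (12) gives, again uniformly,

$$W(\theta)=W(\theta^*)-\sqrt n\big(\mathcal I^{1/2}+o_p(1)\big)(\theta-\theta^*). \tag{13}$$

On the event at the end of Step 2, which is determined by the pilot, $W(\theta^*)$ is a sum of martingale differences of size $\tilde O(n^{-1/2})$. Its quadratic variation tends to $I$. By Theorem B2, it converges in distribution to $\mathcal N(0,I)$.

By (13), $W=o_p(1)$ at the point $\theta^*+n^{-1/2}\mathcal I^{-1/2}W(\theta^*)$. Hence $W(\hat\theta_n)=o_p(1)$ as well. Using (13) again,

$$\sqrt n(\hat\theta_n-\theta^*)=\mathcal I^{-1/2}W(\theta^*)+o_p(1).$$

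This proves the first assertion. It also gives, uniformly over the near points,

$$W(\theta)=-\sqrt n\,\mathcal I^{1/2}(\theta-\hat\theta_n)+o_p(1)\big(1+\sqrt n\|\theta-\hat\theta_n\|\big). \tag{14}$$

*Step 4: far points.* Here $Q(\theta)\preceq I/4$. Let $k_i=\|\hat H^T\zeta_i\|(|Y_{\bar t_i}|+\|\varphi_{\bar t_i}\|)$, and let $\langle\cdot\rangle$ denote the average over the main blocks. Then

$$\frac{2n^{1/4}}{\sqrt M}W(\theta)=\frac{\hat H^T\langle\zeta_iN_{\bar t_i}\rangle-\hat H^T\langle\zeta_i\varphi_{\bar t_i}^T\rangle(\theta-\theta^*)}{1+\|\theta\|}+e(\theta).$$

By the fourth moment assumption, the clipping error satisfies

$$\sup_\theta\|e(\theta)\|\le\langle k_i\mathbf 1\{k_i>n^{1/4}\}\rangle\le n^{-1/4}\langle k_i^2\rangle=\tilde O_p(n^{-1/4}).$$

By Lemma 3, the first term in the numerator is $\tilde O_p(n^{-1/4})$, and the matrix in the second term is $H^TH+o_p(1)$.

With probability tending to one, every far point satisfies $\|\theta-\theta^*\|\ge n^{-1/8}/2$. The ratio $\|\theta-\theta^*\|/(1+\|\theta\|)$ is then at least a constant times $n^{-1/8}$. So $\|W(\theta)\|$ is at least a constant times $\sqrt M\,n^{-3/8}$, uniformly over the far points, and this tends to infinity.

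*Step 5: tracking.* For $Q\preceq(1-\varepsilon)I$, differentiating the Gaussian density gives

$$|\nabla_w^jG[x,\dots,x]|\le\mathrm{const}_j\,\varepsilon^{-j/2}\|x\|^j .$$

The derivative of $G$ with respect to $Q$ in the direction $xx^T$ is $-\frac12\nabla_w^2G[x,x]$. For $u(s)=G(w+sx,Q+s^2xx^T)$, it follows that

$$u'(0)=\nabla_wG(w,Q)^Tx,\qquad u''(s)=-2s\nabla_w^3G[x,x,x]+s^2\nabla_w^4G[x,x,x,x].$$

Work on the event of Steps 2–4, whose probability tends to one. On it, $Q\preceq(1-\varepsilon)I$ throughout the recursion, for every $\theta$. Each increment of $G(W,Q)$ therefore equals $\nabla_wG^TX_i+\tilde O(n^{-3/2})$.

Recall that $G(0,0)=p$. As long as no update of $P$ has been skipped, we have

$$P=p+(1-\varepsilon)\big(G(W,Q)-p\big)+\tilde O(n^{-1/2}).$$

This implies $\min(P,1-P)\ge\varepsilon\min(p,1-p)/2$ for large $n$, whereas $\beta\|\nabla_wG\|=\tilde O(n^{-1/2})$. By induction, no update is skipped. Hence

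$$\sup_{\theta\in\mathbb R^d}\big|P(\theta)-G(W(\theta),Q(\theta))\big|\to0\quad\text{in probability}.$$

By Step 4, $P(\theta)\to0$ uniformly over the far points. By (14) and $Q(\theta)\to I$, the same holds over the near points outside $\mathcal E_n(\mu+\delta)$. Likewise, $P(\theta)\to1$ uniformly on $\mathcal E_n(\mu-\delta)$, which consists of near points with probability tending to one. Since $\xi$ is uniform on $(0,1)$, the theorem follows. $\square$

### A.6 Proof of Theorem 5

*(a)* Write $S_L=S_L^U+S_L^N$, where $S_L^U=\sum_t\bar\varphi_t\rho_t$. Under $\eta\mapsto-\eta$, the first part is odd and the second is even. This map preserves $\mathcal H_L$, so the two projections are orthogonal.

By the case $s=1$ of Definition 1, $\mathcal H_L$ contains all square-integrable functions of $(N_1,\dots,N_L,U)$ that are odd in $N$. The projection of $S^U_L$ is therefore $\sum_t\bar\varphi_t\,\mathbb E[\rho_t\mid N_1,\dots,N_L]$. These conditional expectations are the location scores of $(N_1,\dots,N_L)$, whose covariance is $F_L$.

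Neither $S_L^N$ nor its projection depends on $U$. Its normalised covariance converges by Proposition 1 applied with zero input.

*(b)* The inequality $\mathcal I\succeq J$ is immediate from (4).

Suppose that $\{N_t\}$ is Gaussian. Replacing $\eta_t$ by a Gaussian vector with the same covariance changes neither matrix. Then $\mathbb E[h^TS_L^N\mid N_1,\dots,N_L]$ is a centred quadratic form.

Within the centred quadratic forms, consider the span of the products $N_sN_t$ with $|s-t|>\ell$. The scores for banded perturbations of the covariance are orthogonal to this span, and by a dimension count they form its orthogonal complement. They are also orthogonal to $\mathcal H_L$, since every centred Gaussian distribution with banded covariance is gap-symmetric.

Hence $Z_L$ is a linear combination of terms $N_sN_t$ with $|s-t|>\ell$ and terms $(h^T\bar\varphi_s)N_t$. Shifting individual terms changes neither $m$ nor $\omega$. So $Z_L$ is equivalent to a limit of linear IV functions. By (7), $h^T\mathcal I_Lh/(L+\ell)\le h^TJh$, and therefore $\mathcal I=J$.

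For the converse, let the input be i.i.d. with zero mean and variance $u^2>0$, and choose $h$ so that $h^T\varphi_t=U_{t-1}$. Consider $g=U_{-1}k$, where $k$ is a smooth odd function of finitely many $N_t$ with bounded derivatives. Then

$$2h^Tm(g)-\omega(g)=u^2\big(2\,\mathbb E[\partial k/\partial N_0]-\mathbb Ek^2\big). \tag{15}$$

Instruments built from $N$ have no sensitivity in the direction $h$ and only add variance. So $h^TJh$ is the supremum of (15) over linear $k$.

The spectral density of $N$ is bounded away from zero, because $\operatorname{Cov}\eta_t\succ0$. Hence there is a linear filter $\epsilon_t$ of $N$ with $\mathbb E[\epsilon_tN_s]=\delta_{st}$. The supremum over linear $k$ is approached as $k\to\epsilon_0$.

Suppose that $\mathcal I=J$. Then adding a small multiple of $\sin(\lambda^TN)$ to $k$ cannot increase this supremum, for any finitely supported $\lambda$. Put $\chi(\lambda)=\mathbb E\cos(\lambda^TN)$. The first-order condition and stationarity give

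$$\mathbb E[\epsilon_t\sin(\lambda^TN)]=\lambda_t\chi(\lambda)\quad\text{for all }t .$$

Since $N_s=\sum_t\mathbb E[N_sN_t]\,\epsilon_t$, we obtain

$$\frac{\partial\chi}{\partial\lambda_s}=-\chi\sum_t\mathbb E[N_sN_t]\lambda_t .$$

Thus $\chi$ is a Gaussian characteristic function.

*(c)* Let $\varrho$ be the location score of the density of $N_t$. By (3) and independence, $S_L$ has the same projection on $\mathcal H_L$ as $\sum_{t=1}^L\varrho(N_t)\varphi_t$. Expanding $\varphi_t$ produces mutually orthogonal terms of three kinds.

- The terms $\varrho(N_t)\bar\varphi_t$, and the terms $\varrho(N_t)N_{t-k}$ with $\ell<k<t$, belong to $\mathcal H_L$.
- The terms with $k\ge t$ are orthogonal to $\mathcal H_L$, since $N_{t-k}$ lies outside the window.
- The terms with $k\le\ell$ and $k<t$ are orthogonal to every gap-odd function. Either one of the two indices lies in the gap, or both lie on the same side of it.

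Summing the variances of the terms of the first kind gives the formula for $\mathcal I$.

For a linear instrument, $\omega(zN_0)=\sigma^2\mathbb Ez^2$. So $\sigma^2J$ is the second moment matrix of the projection of $\varphi_0$ on the instruments. That projection is $\bar\varphi_0+\sum_{k>\ell}c_kN_{-k}$, which gives $\mathcal I=\sigma^2F_1J$. $\square$

## Appendix B: Main Theoretical Tools for the Proofs

**Theorem B1** (local asymptotic normality; [21, Lemma 1], applied to a location family). *Let $\{\eta_t\}$ satisfy Assumption 4 and be independent of the input. Let $d_{n,t}$ be $\mathcal F_{t-1}$-measurable, with $\max_{t\le n}|d_{n,t}|\to0$ in probability and $\sum_{t\le n}d_{n,t}^2\to c$ in $L^1$, where $c$ is a constant. Then*

$$\sum_{t=1}^n\log\frac{f(\eta_t-d_{n,t}e_0)}{f(\eta_t)}=\sum_{t=1}^nd_{n,t}\rho_t-\frac c2\,\mathbb E\rho_0^2+o_p(1).$$

**Theorem B2** (martingale central limit theorem; [22, Chapter 3]). *Let $\{X_{n,i}\}$ be an array of square-integrable martingale differences in $\mathbb R^d$, and let $\Sigma$ be a constant matrix. Then $\sum_iX_{n,i}$ converges in distribution to $\mathcal N(0,\Sigma)$ under either of the following conditions.*

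1. *The conditional Lindeberg condition holds, and the sum of the conditional covariances tends to $\Sigma$ in probability.*
2. *We have $\|X_{n,i}\|\le c_n$ for constants $c_n\to0$, and $\sum_iX_{n,i}X_{n,i}^T\to\Sigma$ in probability.*

**Theorem B3** (covariance inequality; [22, Appendix III]). *If bounded variables $X$ and $X'$ are measurable with respect to $\sigma$-algebras with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(X,X')|\le4\alpha\|X\|_\infty\|X'\|_\infty$.*
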